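\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=27mm]{geometry}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Pro}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bGa}{\boldsymbol\Gamma}
\newcommand{\bSi}{\boldsymbol\Sigma}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\Op}{O_\prec}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\title{The Size Distortion of the Two-Point Dependent Wild Bootstrap:\\ Exact Rates and Asymptotic Refinements}
\author{Claude}
\date{Autonomous unpublished manuscript}

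\begin{document}
\maketitle

\begin{abstract}
\noindent
Nishi and Yamagata (2026) prove that the two-point dependent wild bootstrap (DWB) is consistent for weakly dependent estimating equations, without a rate. This paper determines its error for a scalar restriction, under stronger moment and dependence conditions and a Cram\'er condition on the data. With sample size $T$ and bandwidth $b$, the Kolmogorov error for the score sum has exact order $b^{-1}+(b/T)^{1/2}$ in general. Bootstrap tests are much more accurate. When the heteroskedasticity- and autocorrelation-consistent (HAC) studentizer is recomputed in each draw, two-sided tests have size distortion of order $b^{-2}+b/T$, and we give both constants. At $b\asymp T^{1/3}$ the distortion is of order $T^{-2/3}$, against $T^{-1/3}$ for normal critical values or a fixed studentizer. The constant of the $b/T$ term is free of nuisance parameters and contains a penalty for multiplier skewness, which vanishes for the Rademacher law. Removing this term by a level adjustment gives error $T^{-4/5+\epsilon}$, or $T^{-6/7+\epsilon}$ with a second-order positive semi-definite HAC kernel. Mammen multipliers also refine one-sided tests for a mean. The proofs rest on a conditional Edgeworth expansion that is valid although the multipliers are discrete.
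\end{abstract}

\section{Introduction}

The wild bootstrap \citep{Wu,Liu,Mammen} multiplies each estimated score by an auxiliary random variable, usually one with two support points. For independent observations or clusters, Edgeworth expansions show how the third and fourth moments of that variable affect the size of a test \citep{DF,DMN}.

For time series, the dependent wild bootstrap (DWB) of \citet{Shao} uses multipliers that are correlated over a range $b$. \citet{NY}, henceforth NY, construct dependent multipliers with any normalized two-point law by thresholding a Gaussian process. Their main result, Theorem~2, states that the Kolmogorov distance between the bootstrap and sampling distributions of the score sum is $o_p(1)$, for a range of bandwidths below $T^{1/2}$. The normal approximation has the same property. The theorem therefore does not say whether the bootstrap is more accurate, which multiplier law to use, or whether the heteroskedasticity- and autocorrelation-consistent (HAC) studentizer should be recomputed in each draw. NY list higher-order analysis among extensions in progress.

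This paper replaces the $o_p(1)$ statement by expansions with explicit leading terms, for all bandwidths between $T^{\epsilon}$ and $T^{1-\epsilon}$. The Kolmogorov distance turns out to have order $b^{-1}+(b/T)^{1/2}$, which is at best $T^{-1/3}$. The error of the bootstrap test has the \emph{square} of this order. For the matched-HAC procedure of NY with a recomputed studentizer, a two-sided test of nominal level $\alpha$ rejects a true scalar restriction with probability
\begin{equation}\label{eq:intro}
\alpha+z\phi(z)\,c_p^2\,\frac{\lambda_2-\lambda_1^2}{b^2}+2\phi(z)\Psi(z)\frac bT+o\Big(\frac1{b^2}+\frac bT\Big),\qquad z=\Phi^{-1}(1-\alpha/2).
\end{equation}
Here $\lambda_1,\lambda_2$ are moments of the autocovariance sequence of the influence function, and $c_p$ and the cubic polynomial $\Psi$ are known. The term of order $1/b$, which is present with normal critical values and with a fixed studentizer, has disappeared. Because $\Psi$ is known, the $b/T$ term can be removed as well.

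The reason is that recomputation corrects the bias of the HAC estimator. If the multipliers have correlation function $K$ and the studentizer has kernel $w$, the bootstrap test behaves to leading order like a normal test with kernel $1-(1-K)(1-w)$. For $w=K$ this is the ``twicing'' of \citet{Tukey}. The correction is noisy, and the bootstrap distribution is not second-order correct. The noise, however, is nearly uncorrelated with the statistic and affects the size only through terms of order $b/T$.

The main difficulty is that the multipliers are discrete and form only about $T/b$ independent blocks. A Berry--Esseen argument then stops at $(b/T)^{1/2}$, whereas \eqref{eq:intro} requires a remainder $o(b/T)$. We write the squared modulus of the bootstrap characteristic function using two independent multiplier paths, fix both paths, and integrate over the \emph{data}. The difference of two two-point paths is a nonzero constant on many intervals of length $b$, and on these intervals the data supply the smoothness that the multipliers lack.

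The closest quantitative result for the DWB that we know is due to \citet{GPY}. For unstudentized sums and finitely dependent multipliers, they obtain a conditional normal approximation with error $O_p\{(b/T)^{1/2}\}$, and an error $O_p(b/T)$ for absolute values once the discrepancy in variances is separated out. Refinements are known for other resampling schemes. These include block bootstraps with specially chosen studentizers \citep{GK,IS}, the schemes of \citet{Hounyo} and \citet{LMS}, and the Gaussian dependent bootstrap in the Gaussian location model \citep{ZS}. The idea that recomputing a HAC estimator may reproduce its leading bias appears as a heuristic for the block bootstrap in \citet{GV}. Expansions for the HAC-studentized statistic itself are given by \citet{VR}, \citet{SPJ} and \citet{Lahiri}, and Berry--Esseen bounds under few moments by \citet{JW}. We are not aware of an earlier expansion of the rejection probability, or a proof of a refinement, for a HAC-studentized DWB test.

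Several tools are borrowed. The finite-range approximation of the multipliers is that of NY. Bounding a characteristic function by conditioning on most innovations follows \citet{GH} and \citet{Jirak}. That averaging over weights can compensate for discreteness is known for independent sums from \citet{KS}.

Section~\ref{sec:setup} describes the statistics and Section~\ref{sec:dwb} the bootstrap. Section~\ref{sec:results} states the results and discusses the bandwidth. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Setup and Higher-Order Framework}\label{sec:setup}

\subsection{HAC-studentized statistics}

Let $N_T$ be the numerator of a statistic for a scalar restriction, and let $\hat Y_1,\dots,\hat Y_T$ be the centered estimates of its influence terms. For a kernel $k$ and a bandwidth $b=b_T$, put $k_{ts}=k\{(t-s)/b\}$ and
\[
\hat\Omega(k)=\frac1T\sum_{t,s=1}^Tk_{ts}\hat Y_t\hat Y_s,\qquad \hat z=\frac{N_T}{\hat\Omega(w)^{1/2}},
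\]
where $w$ is the studentizing kernel. A studentized statistic is set to zero if its variance estimate is not positive. The null hypothesis holds throughout.

A sequence is \emph{negligible} if it is $O(T^{-n})$ for every $n$. Following \citet{EKY}, we write $U\prec a$ or $U=\Op(a)$ if $\Pro(|U|>T^\epsilon a)$ is negligible for every $\epsilon>0$. For nonrandom $U$ this means $U=O(T^\epsilon a)$ for every $\epsilon>0$. Integrals without limits are over $\mathbb R$, and $\|\cdot\|_n$ is the $L^n$ norm. We use the rates
\[
\nu=b/T,\qquad \zeta=\nu+T^{-1/2},\qquad \rho=\nu^{1/2}\zeta=\nu(\nu^{1/2}+b^{-1/2}).
\]

\subsection{Examples}\label{sec:ex}

\paragraph{Estimating equations.}
Let $\E\bb g_t(\bth_0)=\bb 0$ and consider $H_0:\bb A\bth=a_0$ for a nonzero row vector $\bb A$. Let $\bar{\bb g}(\bth)$ be the sample moment, $\bar{\bb D}(\bth)$ its Jacobian, and $\bb W$ a fixed positive definite matrix. Put
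\[
\bb B(\bth)=-\{\bar{\bb D}(\bth)'\bb W\bar{\bb D}(\bth)\}^{-1}\bar{\bb D}(\bth)'\bb W .
\]
Let $\hat\bth$ and $\tilde\bth$ be the unrestricted and restricted minimizers of $\bar{\bb g}'\bb W\bar{\bb g}$. The unrestricted and restricted $z$-statistics of NY correspond to
\begin{align}
N_T&=\sqrt T(\bb A\hat\bth-a_0),& \hat Y_t&=\bb A\bb B(\hat\bth)\{\bb g_t(\hat\bth)-\bar{\bb g}(\hat\bth)\},\label{eq:W}\\
N_T&=\sqrt T\bb A\bb B(\tilde\bth)\bar{\bb g}(\tilde\bth),& \hat Y_t&=\bb A\bb B(\tilde\bth)\{\bb g_t(\tilde\bth)-\bar{\bb g}(\tilde\bth)\}.\label{eq:LM}
\end{align}
Their squares are the Wald and Lagrange multiplier (LM) statistics. This covers least squares, smooth $M$-estimation and one-step GMM.

\paragraph{The score sum.}
A linear combination of the score sum in Theorem~2 of NY corresponds to
\begin{equation}\label{eq:score}
N_T=\sqrt T\,\bb a'\bar{\bb g}(\bth_0),\qquad \hat Y_t=\bb a'\{\bb g_t(\hat\bth)-\bar{\bb g}(\hat\bth)\}.
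\end{equation}

\section{The Two-Point Dependent Wild Bootstrap}\label{sec:dwb}

\subsection{Multipliers}

We use the multipliers of NY. Fix $p\in(0,1)$ and let $q_p=\Phi^{-1}(p)$. Let $Z$ be a centered stationary Gaussian process on $\mathbb R$ with covariance $e^{-x^2}$, independent of the data. Define
\[
\xi(x)=\frac{p-\bb 1\{Z(x)\le q_p\}}{\sqrt{p(1-p)}},\qquad \xi_t=\xi(t/b),\qquad K(x)=\E\xi(0)\xi(x),\qquad \mu=\E\xi(0)^3 .
\]
The Rademacher law has $\mu=0$ and the Mammen law has $\mu=1$. Since $\xi$ takes two values, $\xi^2=1+\mu\xi$. Hence
\begin{equation}\label{eq:G}
\Cov\{\xi(0)^2,\xi(x)^2\}=\mu^2K(x),\qquad G(x):=\Var\{\xi(0)\xi(x)\}=1+\mu^2K(x)-K(x)^2 .
\end{equation}
By Lemma~\ref{lem:mult}, $0<K\le1$ and
\begin{equation}\label{eq:cusp}
1-K(x)\sim c_p|x|\quad(x\to0),\qquad c_p=\frac{e^{-q_p^2/2}}{\sqrt2\,\pi p(1-p)} .
\end{equation}

\subsection{Bootstrap tests}

The bootstrap sum and its recomputed studentizer are
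\[
S^*=\frac1{\sqrt T}\sum_{t=1}^T\xi_t\hat Y_t,\qquad
\Omega^*=\frac1T\sum_{t,s=1}^Tw_{ts}\Big(\xi_t\hat Y_t-\frac{S^*}{\sqrt T}\Big)\Big(\xi_s\hat Y_s-\frac{S^*}{\sqrt T}\Big),
\]
and $z^*=S^*/\Omega^{*1/2}$. The matched-HAC choice of NY is $w=K$. Let $\Pro^*$ be the probability given the data, and let $c^*(\beta)$ be the $\beta$-quantile of $z^*$ under $\Pro^*$.

The equal-tail test rejects if $\hat z\notin[c^*(\alpha/2),c^*(1-\alpha/2)]$. The symmetric test, which is the Wald or LM test, rejects if $|\hat z|$ exceeds the $(1-\alpha)$-quantile of $|z^*|$. Fixed studentization uses $\hat\Omega(w)$ in place of $\Omega^*$.

\section{Asymptotic Results}\label{sec:results}

The first three assumptions concern a vector $\bb X_t$ of fixed dimension, whose first coordinate $Y_t$ is the influence term of $N_T$.

\begin{ass}[Dependence]\label{a:dep}
$\bb X_t=F\{(\varepsilon_{t+j})_{j\in\mathbb Z}\}$ for an iid sequence $(\varepsilon_j)$. It has mean zero and finite moments of all orders, and $\bb X_t^{(l)}=\E(\bb X_t\mid\varepsilon_{t-l},\dots,\varepsilon_{t+l})$ satisfies $\|\bb X_t-\bb X^{(l)}_t\|_2=O(l^{-n})$ for every $n$. The long-run variance of $Y_t$ is positive.
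\end{ass}

The tests are scale invariant, so we normalize this long-run variance to one. Write $\gamma(h)=\E Y_0Y_h$ and
\begin{gather*}
\lambda_j=\sum_h|h|^j\gamma(h),\qquad \omega(k)=\sum_hk(h/b)\gamma(h),\qquad \kappa=\sum_{h,h'}\E Y_0Y_hY_{h'},\\
\bSi=\sum_h\E\bb X_0\bb X_h',\qquad \bb c=\sum_h\E\bb X_0Y_h,\qquad \bb S=\frac1{\sqrt T}\sum_{t=1}^T\bb X_t,\qquad S=\frac1{\sqrt T}\sum_{t=1}^TY_t .
\end{gather*}
Let $Y_t^{[r]}$ be $Y_t$ with $\varepsilon_1,\dots,\varepsilon_r$ replaced by independent copies, and put $\Delta_r=\sum_{t\in\mathbb Z}(Y_t-Y_t^{[r]})$.

\begin{ass}[Cram\'er condition]\label{a:cr}
For some $r_0\ge1$, $\limsup_{|\tau|\to\infty}|\E e^{i\tau\Delta_{r_0}}|<1$.
\end{ass}

For $Y_t=\varepsilon_t$ this is the usual Cram\'er condition. It also holds if $Y_t=v_t\sum_ja_je_{t-j}$, where $e_t$ is a centered component of $\varepsilon_t$ that has a density and is independent of the components generating $(v_t)$. Indeed, given all other variables, $\Delta_1$ is affine in $e_1$ with slope $\sum_ja_jv_{1+j}$. This slope is not almost surely zero, because its second moment is proportional to the long-run variance. The simulation designs of NY with normal and $\chi^2_1$ innovations are of this type.

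\begin{ass}[Stochastic expansion]\label{a:exp}
For fixed matrices $\bb H$ and $\bb M$,
\[
N_T=S+T^{-1/2}\bb S'\bb H\bb S+\Op(T^{-1}),\qquad \max_{t\le T}|\hat Y_t-\check Y_t|\prec T^{-1},
\]
where $\check Y_t=Y_t-T^{-1/2}S+T^{-1/2}\bb S'\bb M\bb X_t$.
\end{ass}

For a sample mean this holds exactly, with $\bb H=\bb M=\bb0$. Proposition~\ref{prop:gmm} verifies it for the examples of Section~\ref{sec:ex}.

\begin{ass}[Bandwidth and kernel]\label{a:bw}
For some $\epsilon_0>0$, $T^{\epsilon_0}\le b\le T^{1-\epsilon_0}$. The kernel $w:\mathbb R\to[0,1]$ is even and Lipschitz, $w(x)\le Ce^{-cx^2}$ for some $C,c>0$, and $1-w(x)\sim c_w|x|^q$ as $x\to0$, with $c_w>0$ and $q\in\{1,2\}$.
\end{ass}

The matched kernel $K$ and the Bartlett kernel have $q=1$. The Parzen kernel and $e^{-x^2}$ have $q=2$. All four give nonnegative variance estimates. Under Assumption~\ref{a:bw}, a term $\Op(\rho)$ is smaller than $b/T$ by a power of $T$.

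The first two theorems involve random variables $\hat a_1,\hat a_2$, defined in \eqref{eq:adef}, which do not depend on the multipliers. Both equal $\mu\kappa T^{-1/2}+\Op(\nu+T^{-1/2}b^{-1})$.

\begin{thm}[Exact rate of the conditional Gaussian approximation]\label{thm:sum}
Let Assumptions~\ref{a:dep}--\ref{a:bw} hold, and put $D_0(x)=\frac18(x^3-3x)\int(\mu^2K-2K^2)$. Uniformly in $x\in\mathbb R$,
\begin{equation}\label{eq:sumexp}
\Pro^*\{S^*\le x\,\hat\Omega(K)^{1/2}\}=\Phi(x)-\phi(x)\Big\{\frac{\hat a_2}6(x^2-1)+\nu D_0(x)\Big\}+\Op(\rho).
\end{equation}
Moreover, there are random variables $\mathcal Z_T\to_dN(0,1)$ such that
\begin{equation}\label{eq:kol}
\sup_x|\Pro^*(S^*\le x)-\Pro(N_T\le x)|=\frac1{\sqrt{8\pi e}}\Big|\Big(2\nu\!\int\! K^2\Big)^{1/2}\mathcal Z_T-\frac{c_p\lambda_1}b\Big|+o_p(\nu^{1/2}+b^{-1}).
\end{equation}
\end{thm}

Applied to \eqref{eq:score}, this gives the exact rate in Theorem~2 of NY for a linear combination of the scores. If $\lambda_1\ne0$, no admissible bandwidth and no two-point law makes the error $o_p(T^{-1/3})$. The next result describes the effect of recomputing the studentizer.

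\begin{thm}[Conditional Edgeworth expansion]\label{thm:stud}
Let Assumptions~\ref{a:dep}--\ref{a:bw} hold, and put $\hat r=\{\hat\Omega(K)/\hat\Omega(wK)\}^{1/2}$. Uniformly for $x$ in compact sets,
\[
\Pro^*(z^*\le\hat rx)=\Phi(x)+\phi(x)\Big\{\frac{\hat a_1}2x^2-\frac{\hat a_2}6(x^2-1)-\nu D(x)\Big\}+\Op(\rho),
\]
where
\[
D(x)=\frac{x^3+x}4\int w^2G-\frac{x^3-x}2\int wG-\frac{x^3-3x}4\int K^2+\frac{x^3}2\int w .
\]
\end{thm}

\begin{rem}
By Lemmas~\ref{lem:forms} and~\ref{lem:eval}, $\hat r^2$ is asymptotically normal with variance $2\nu\int K^2(1-w)^2$. For $x\ne0$, the probability $\Pro^*(z^*\le x)$ therefore fluctuates on the scale $\nu^{1/2}\gg T^{-1/2}$. The bootstrap distribution is thus not second-order correct, even with Mammen multipliers.
\end{rem}

The main theorem shows that the rejection probability has no term on this scale. Define
\begin{align}
\Lambda&=\frac{\omega(w)\,\omega(K)}{\omega(wK)},\qquad \bar k=1-(1-K)(1-w),\notag\\
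e_0(z)&=\frac\kappa6(2z^2+1)+z^2\bb c'\bb M\bb c-\tr(\bb H\bSi)-(z^2-1)\bb c'\bb H\bb c,\notag\\
\Psi(z)&=\frac12\int K(1-w)\{\bar kz^3+(1-\bar k)z\}+\frac{\mu^2}4\int Kw\{(2-w)z^3-(2+w)z\}.\label{eq:Psi}
\end{align}

\begin{thm}[Expansion of the rejection probability]\label{thm:main}
Let Assumptions~\ref{a:dep}--\ref{a:bw} hold, and put $z=\Phi^{-1}(\beta)$. Uniformly for $\beta$ in compact subsets of $(0,1)$,
\[
\Pro\{\hat z\le c^*(\beta)\}=\Phi(z\Lambda^{1/2})+\phi(z)\Big\{\frac{e_T(z)}{\sqrt T}-\frac bT\Psi(z)\Big\}+\Op(\rho).
\]
Here $e_T$ is an even nonrandom function with $e_T(z)=e_0(z)-\mu\kappa(2z^2+1)/6+O(b^{-1})$, and
\begin{equation}\label{eq:Lambda}
\Lambda=1-c_pc_w(\lambda_{q+1}-\lambda_1\lambda_q)\,b^{-q-1}+o(b^{-q-1}).
\end{equation}
\end{thm}

\subsection{Size of the tests}

\begin{cor}[Two-sided tests]\label{cor:two}
Let Assumptions~\ref{a:dep}--\ref{a:bw} hold, fix $\alpha\in(0,1)$, and put $z=\Phi^{-1}(1-\alpha/2)$. The following statements hold for both the equal-tail and the symmetric test.
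\begin{itemize}
\item[(i)] With recomputed studentization, the rejection probability is
\[
\alpha+z\phi(z)\,c_pc_w\frac{\lambda_{q+1}-\lambda_1\lambda_q}{b^{q+1}}+2\phi(z)\Psi(z)\frac bT+o(b^{-q-1})+\Op(\rho).
\]
\item[(ii)] If this test is run at nominal level $\alpha-2\phi(z)\Psi(z)b/T$, its rejection probability is $\alpha+O(b^{-q-1})+\Op(\rho)$.
\item[(iii)] Put $\Psi_k(z)=\frac14(z^3+z)\int k^2+\frac12z\int k$. With fixed studentization and with normal critical values, the rejection probabilities are, respectively,
\begin{align*}
&\alpha+z\phi(z)c_p\lambda_1b^{-1}+2\phi(z)\{\Psi_K(z)-D_0(z)\}\nu+o(b^{-1}+\nu),\\
&\alpha+z\phi(z)c_w\lambda_qb^{-q}+2\phi(z)\Psi_w(z)\nu+o(b^{-q}+\nu).
\end{align*}
\end{itemize}
\end{cor}

The last expansion has the form known from the Gaussian location model \citep{VR,SPJ} and is included for comparison.

\begin{cor}[One-sided tests]\label{cor:one}
Let Assumptions~\ref{a:dep}--\ref{a:bw} hold with $\bb H=\bb M=\bb0$, fix $\beta\in(0,1)$, and put $z=\Phi^{-1}(\beta)$. Then
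\[
\Pro\{\hat z\le c^*(\beta)\}=\beta+\frac{(1-\mu)\kappa}{6\sqrt T}(2z^2+1)\phi(z)+O(b^{-q-1}+b/T).
\]
If $\kappa\ne0$, the Mammen law is the only two-point law that removes the $T^{-1/2}$ term.
\end{cor}

\begin{rem}[Choice of multiplier]
The first integral in \eqref{eq:Psi} is positive for $z>0$. The second is positive for $z\ge\sqrt3$, which includes all two-sided levels up to $8\%$. For a given covariance profile, skewness of the multiplier therefore adds to over-rejection. This agrees in direction with the simulations of NY, where the profiles are nearly matched and Rademacher usually outperforms Mammen. It is not a full account of those simulations. With Mammen multipliers they show large differences between equal-tail and symmetric tests, and such differences belong to our remainder.
\end{rem}

\subsection{Primitive conditions for estimating equations}

\begin{prop}\label{prop:gmm}
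In Section~\ref{sec:ex}, let $\bth_0$ be an interior point. Let $\bb g_t$ be three times continuously differentiable on a fixed neighborhood of $\bth_0$, with third derivatives bounded there by $L_t$. Suppose that
\begin{itemize}
\item[(i)] the vector formed by $\bb g_t(\bth_0)$, its first two derivatives at $\bth_0$, and $L_t$ satisfies, after centering, the moment and dependence conditions of Assumption~\ref{a:dep};
\item[(ii)] $\bb D_0=\E\,\partial\bb g_t(\bth_0)/\partial\bth'$ has full column rank;
\item[(iii)] for every $\epsilon>0$, the estimator used lies within $\epsilon$ of $\bth_0$ except with negligible probability.
\end{itemize}
Then Assumption~\ref{a:exp} holds for \eqref{eq:W} and \eqref{eq:LM} with $Y_t=-\bb A(\bb D_0'\bb W\bb D_0)^{-1}\bb D_0'\bb W\bb g_t(\bth_0)$, and for \eqref{eq:score} with $Y_t=\bb a'\bb g_t(\bth_0)$.
\end{prop}

\subsection{Bandwidth choice}

Balancing the terms in Corollary~\ref{cor:two} gives the following orders for the two-sided size distortion.

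\begin{center}
\begin{tabular}{lcccc}
\hline
&\multicolumn{2}{c}{$q=1$, including $w=K$}&\multicolumn{2}{c}{$q=2$}\\
Critical values&$b$&Error&$b$&Error\\
\hline
Normal&$T^{1/2}$&$T^{-1/2}$&$T^{1/3}$&$T^{-2/3}$\\
DWB, fixed studentizer&$T^{1/2}$&$T^{-1/2}$&$T^{1/2}$&$T^{-1/2}$\\
DWB, recomputed&$T^{1/3}$&$T^{-2/3}$&$T^{1/4}$&$T^{-3/4}$\\
DWB, recomputed and adjusted&$T^{2/5}$&$T^{-4/5+\epsilon}$&$T^{2/7}$&$T^{-6/7+\epsilon}$\\
\hline
\end{tabular}
\end{center}

The rate $T^{-2/3}$ is sharp for the procedure of NY. Suppose that $\lambda_2>\lambda_1^2$, and that $\mu=0$ or $z\ge\sqrt3$. Both terms in \eqref{eq:intro} are then positive, so no bandwidth in Assumption~\ref{a:bw} gives a smaller order. Their sum is minimized at
\[
b=\{z\,c_p^2(\lambda_2-\lambda_1^2)\,T/\Psi(z)\}^{1/3}.
\]
For example, if $\gamma(h)\propto a^{|h|}$ with $0<a<1$, then $\lambda_2-\lambda_1^2=2a(1+a^2)/(1-a^2)^2>0$. The order $b\asymp T^{1/3}$, which NY take from variance estimation, is thus also the best order for the size of their test.

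\section{Conclusion}\label{sec:concl}

The two-point DWB approximates distributions no faster than its matched HAC estimator converges. With a recomputed studentizer it nevertheless refines two-sided tests, and its leading size distortion is explicit. The results support recomputing the studentizer, using Rademacher multipliers for two-sided tests, and using Mammen multipliers for one-sided tests of a mean.

Our moment, dependence and smoothness conditions are stronger than those needed for consistency. We treat one restriction and exact bootstrap quantiles. Several restrictions, residual resampling, and overidentified GMM with a HAC weighting matrix are not covered.

\appendix
\numberwithin{equation}{section}
\section{Mathematical Proofs}

Assumptions~\ref{a:dep}--\ref{a:bw} are in force, except in the proof of Proposition~\ref{prop:gmm}. Positive constants $C,c$ may change from line to line. We often use $\zeta\le2\nu^{1/2}$, $\zeta^2\le2\rho$ and $\nu(b^{-1}+\nu^{1/2})\le\rho$. The $n$th cumulant is written $\cum_n$.

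A statement holds \emph{for typical samples} if there are sets $\mathcal E_T$ of data realizations, with $\Pro(\mathcal E_T^c)$ negligible, such that it holds under $\Pro^*$ along every sequence of realizations from $\mathcal E_T$. Since the sequence is arbitrary, the resulting bounds are uniform over $\mathcal E_T$. Countably many requirements, each failing with negligible probability, can be imposed together for all large $T$: intersect the first $n(T)$ of them, with $n(T)\to\infty$ slowly enough. By Markov's inequality, it follows that $U\prec a$ under the joint law if and only if $U\prec a$ for typical samples.

\subsection{The multipliers}

Call $f:\mathbb R^j\to\mathbb R$ \emph{admissible} if it is Lipschitz, is invariant under a common shift of its arguments, and satisfies $|f(\bb x)|\le C\exp\{-c\diam(\bb x)^2\}$. We identify a kernel $k$ with $k(x_1-x_2)$. Writing $\xi^i=\xi(x_i)$ and $w^{ij}=w(x_i-x_j)$ in the next display only, define
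\begin{gather*}
f_1=w^{23}\E\xi^1\xi^2\xi^3,\qquad f_2=\E\xi^1\xi^2\xi^3,\qquad f_3=w^{12}w^{34}\Cov(\xi^1\xi^2,\xi^3\xi^4),\\
f_4=w^{34}\cum(\xi^1,\xi^2,\xi^3\xi^4),\qquad f_5=\cum(\xi^1,\xi^2,\xi^3,\xi^4).
\end{gather*}

\begin{lem}\label{lem:mult}
For each $R>0$ there is a stationary $2R$-dependent process $\xi^{(R)}$ with the same marginal law as $\xi$ and $\Pro\{\xi(x)\ne\xi^{(R)}(x)\}\le Ce^{-cR^2}$. The functions $w,K,wK,f_1,\dots,f_5$ are admissible, $0<K\le 1$, and \eqref{eq:cusp} holds. For each of its two values, $\xi$ equals that value on all of $[0,1]$ with positive probability.
\end{lem}

\begin{proof}
Two jointly normal standard variables with correlation $\cos\vartheta$ lie on different sides of $q_p$ with probability
\begin{equation}\label{eq:cross}
\frac1\pi\int_0^\vartheta\exp\Big(-\frac{q_p^2}{1+\cos s}\Big)ds\le\frac\vartheta\pi .
\end{equation}
This follows by differentiating the bivariate normal distribution function in the correlation. For $\cos\vartheta=e^{-x^2}$ the probability is $2p(1-p)\{1-K(x)\}$. This gives $0<K\le1$, \eqref{eq:cusp}, and $\Pro\{\xi(0)\ne\xi(x)\}\le C|x|$. The last bound shows that all joint moments of $\xi$ are Lipschitz.

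As in NY, write $Z(x)=\int h(x-u)\,dW(u)$ with $h(u)=(4/\pi)^{1/4}e^{-2u^2}$ and $W$ a Brownian motion. Restrict $h$ to $[-R,R]$, renormalize it, and threshold the resulting process to obtain $\xi^{(R)}$. The two Gaussian variables at $x$ have correlation at least $1-Ce^{-cR^2}$, so \eqref{eq:cross} gives the first claim.

At most four points with diameter $d$ split into two groups separated by at least $d/3$. Either a factor $w$ joins the groups, or the arguments of the cumulant split between them. In the second case the cumulant vanishes for $\xi^{(d/7)}$. In both cases the function is $O(e^{-cd^2})$.

Finally, $Z(x)-e^{-x^2}Z(0)$ has continuous paths and is independent of $Z(0)$. Taking $Z(0)$ large, with either sign, gives the last claim.
\end{proof}

\subsection{Local forms}

By interpolation, the approximation in Assumption~\ref{a:dep} holds in every $L^n$. Splitting a set of dates at its largest gap and using $\bb X^{(l)}$, we obtain, for all $j,n$ and all coordinates $U^i$ of $\bb X$,
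\begin{equation}\label{eq:cumsum}
\sum_{t_2,\dots,t_j}\{1+\diam(0,t_2,\dots,t_j)\}^n\,|\cum(U^1_0,U^2_{t_2},\dots,U^j_{t_j})|<\infty .
\end{equation}
Let $\iota_t=b^{-1/2}$ and $\tilde{\bb X}_t=(\bb X_t',\iota_t)'$. A \emph{local form} of degree $j\le4$ is a variable
\[
(Tb^{j-1})^{-1/2}\sum_{\bb t\in\{1,\dots,T\}^j}a(\bb t)\,U^1_{t_1}\cdots U^j_{t_j},\qquad |a(\bb t)|\le Ce^{-c\diam(\bb t)^2/b^2},
\]
where the $U^i$ are coordinates of $\tilde{\bb X}$ and $a$ is nonrandom. All bounds below are uniform over such $a$, so they also apply conditionally on the multipliers.

For $0<\delta\le\epsilon_0/3$, put $l=\lceil T^\delta\rceil$ and $m=\lceil bT^\delta\rceil$. To \emph{truncate} a form is to drop the terms with $\diam(\bb t)>m$ and to replace $\bb X_t$ by $\bb X_t^{(l)}$. The change is negligible in every $L^n$. To truncate the multipliers is to replace $\xi$ by $\xi^{(R)}$ with $R=T^\delta$. This changes none of $\xi_1,\dots,\xi_T$, except with negligible probability.

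We need two properties of a sequence of centered random vectors $\bb V$ of fixed dimension. Write $\bb u=(u_1,\bb u_-')'$.
\begin{itemize}
\item[(L)] For every $\eta>0$ there are centered $1$-dependent vectors $\bb V_1,\dots,\bb V_J$, with $J\le1/\nu$, such that for every $n$, $\max_i\|\bb V_i\|_n=O(T^\eta\nu^{1/2})$ and $\|\bb V-\sum_i\bb V_i\|_n$ is negligible.
\item[(H)] For every $\eta>0$, $\int_{\mathcal C_\eta}|\E e^{i\bb u'\bb V}|\,d\bb u$ is negligible, where
\[
\mathcal C_\eta=\{\bb u:\ T^\eta\le|u_1|\le T,\ |\bb u_-|\le T^{-\eta}\min(|u_1|,T^{1/2})\}.
\]
\end{itemize}
In (L) we may assume that $|\bb V_i|\le T^\eta\nu^{1/2}$ surely. To see this, start from $\eta/2$, and then clip and recenter the $\bb V_i$.

Theorem~9.1.7 of \citet{FMN} states that a sum of $J$ variables bounded by $A$, with a dependency graph of maximal degree $d$, satisfies $|\cum_n|\le2^{n-1}n^{n-2}J(d+1)^{n-1}A^n$. With $d=2$ and polarization, it shows that for unit vectors $\bb u_1,\dots,\bb u_n$ and $\bb V^\circ=\sum_i\bb V_i$,
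\begin{equation}\label{eq:cumbound}
|\cum(\bb u_1'\bb V^\circ,\dots,\bb u_n'\bb V^\circ)|\le n!\,(CT^\eta)^n\nu^{n/2-1}.
\end{equation}
Thus under (L) the joint cumulants of $\bb V$ of order $n\ge2$ are $\Op(\nu^{n/2-1})$, all moments are $\Op(1)$, and $|\bb V|\prec1$.

\begin{lem}\label{lem:forms}
If $|a|\le C$ and $I_1,\dots,I_j$ are sets of $O(m)$ dates, then
\begin{equation}\label{eq:mom}
\Big\|\sum_{\bb t\in I_1\times\dots\times I_j}a(\bb t)U^1_{t_1}\cdots U^j_{t_j}\Big\|_n\le C_nT^{j\delta/2}\prod_{i=1}^j|I_i|^{1/2},
\end{equation}
and the same holds with $\bb X^{(l)}$ in place of $\bb X$. Every local form has mean $\Op(\nu^{-1/2})$, and every vector of centered local forms has property (L).
\end{lem}

\begin{proof}
By the triangle inequality, a coordinate $\iota$ contributes a factor $|I_i|b^{-1/2}\le CT^{\delta/2}|I_i|^{1/2}$. For the remaining coordinates, expand an even moment into products of cumulants. Singletons vanish. By \eqref{eq:cumsum}, the absolute sum over a cell of two or more indices is at most $C\min|I_i|\le C\prod|I_i|^{1/2}$, where the minimum and the product run over the cell. This proves \eqref{eq:mom}, and passing to $\bb X^{(l)}$ has a negligible effect.

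Now truncate a local form and group its terms by the block of $6m$ consecutive dates that contains $t_1$. There are at most $1/\nu$ groups for large $T$, and they are $1$-dependent. By \eqref{eq:mom}, each has $L^n$ norm $O(T^{4\delta}\nu^{1/2})$. Since $\delta$ is arbitrarily small, both remaining claims follow.
\end{proof}

\begin{lem}[Characteristic function bound]\label{lem:cf}
Fix $\eta>0$ and $a\ne0$, and put $\delta=\min(\eta/5,\epsilon_0/3)$. Let $\bb V$ be a vector of local forms with first coordinate $T^{-1/2}\sum_ta_tY_t$. Suppose that $a_t\equiv a$ on at least a fixed positive fraction of the intervals
\[
I_k=(6km,6km+b],\qquad 0\le k<\lfloor T/(6m)\rfloor .
\]
Then $\sup_{\bb u\in\mathcal C_\eta}|\E e^{i\bb u'\bb V}|$ is negligible, uniformly in the coefficients.
\end{lem}

\begin{proof}
Put $[U]=\|e^{iU}-1\|_2$. Then $[U]^2=2(1-\E\cos U)$ and $[U+U']\ge[U]-\|U'\|_2$. Let $\tau=au_1T^{-1/2}$.

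\emph{Step 1: choice of a length $r$.} Let $Y^\circ$ be computed from a complete independent copy of the innovations, the one that supplies the replacements in $Y^{[r]}$. Assumption~\ref{a:dep} gives $\|\Delta_r-\sum_{t=1}^r(Y_t-Y^\circ_t)\|_4\le C$. Hence $\E\Delta_r^2\sim2r$ and $\E\Delta_r^4\le Cr^2$. Since $2(1-\cos y)\ge y^2-y^4/12$, there are an integer $r_1$ and $c_1\in(0,1)$ such that $[\tau\Delta_r]^2\ge\tau^2r$ whenever $r\ge r_1$ and $\tau^2r\le c_1$.

If $\tau^2\le c_1/r_1$, take $r=\lfloor\min(c_1/\tau^2,b/2)\rfloor$. Otherwise take $r=r_0$. In the second case $[\tau\Delta_r]\ge c$, because a characteristic function satisfying Cram\'er's condition has modulus bounded away from one outside every neighborhood of zero. In both cases, with $d=\min(|\tau|,1)\sqrt r$,
\begin{equation}\label{eq:d}
[\tau\Delta_r]\ge cd,\qquad d^2\ge c\min(1,\tau^2b).
\end{equation}

\emph{Step 2: factorization.} Truncate $\bb V$. In the middle of each interval $I_k$ on which $a_t\equiv a$, choose a set $B_k$ of $r$ consecutive dates. Its $l$-neighborhood $B_k^+$ lies in $I_k$, because $l=o(b)$. Let $F_k$ be the sum of the terms of $\bb u'\bb V$ that have a date in $B_k^+$. The $F_k$ depend on disjoint sets of innovations, and $\bb u'\bb V-\sum_kF_k$ does not depend on the innovations in $\bigcup_kB_k$. Condition on all other innovations, and let $F_k^\circ$ be $F_k$ with the innovations in $B_k$ redrawn. Independence and the Cauchy--Schwarz inequality give
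\[
|\E e^{i\bb u'\bb V}|\le\prod_k\{\E\cos(F_k-F_k^\circ)\}^{1/2}\le\exp\Big(-\frac14\sum_k[F_k-F_k^\circ]^2\Big).
\]

\emph{Step 3: one factor.} The first coordinate of $\bb V$ contributes to $F_k-F_k^\circ$ a copy of $\tau\Delta_r$, up to a negligible $L^2$ error. For another coordinate, of degree $j$, classify the terms by the first index that lies in $B_k^+$. By \eqref{eq:mom}, its contribution has $L^2$ norm at most
\[
C|\bb u_-|(Tb^{j-1})^{-1/2}T^{j\delta/2}(r+2l)^{1/2}m^{(j-1)/2}\le CT^{4\delta}|\bb u_-|(r/T)^{1/2}\le CT^{4\delta-\eta}d=o(d).
\]
Hence $[F_k-F_k^\circ]\ge cd$. There are at least $cT/m$ factors, so \eqref{eq:d} bounds the product by $\exp\{-cT^{-\delta}\min(\nu^{-1},T^{2\eta})\}$. This is negligible.
\end{proof}

By Lemmas~\ref{lem:forms} and~\ref{lem:cf}, a vector of centered local forms with first coordinate $S$ has properties (L) and (H). The next lemma transfers both properties to the bootstrap. Let $\bb V^*$ consist of the entries of
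\[
T^{-1/2}\sum_t\xi_t\tilde{\bb X}_t\qquad\text{and}\qquad (Tb)^{-1/2}\sum_{t,s}w_{ts}(\xi_t\xi_s-K_{ts})\tilde{\bb X}_t\tilde{\bb X}_s' ,
\]
with first coordinate $T^{-1/2}\sum_t\xi_tY_t$.

\begin{lem}\label{lem:boot}
For typical samples, $\bb V^*$ has properties (L) and (H).
\end{lem}

\begin{proof}
For (L), drop the terms with $|t-s|>m$, truncate the multipliers, group the terms in blocks of length $6m$, and center each block under $\Pro^*$. The blocks are $1$-dependent under $\Pro^*$. Applying \eqref{eq:mom} given the multipliers shows that their unconditional $L^n$ norms are $O(T^{2\delta}\nu^{1/2})$ for all $n$. The approximation error is negligible in every unconditional $L^n$. By the inequalities of Jensen and Markov and a union bound, the conditional norms obey the same bounds up to a factor $T^\delta$, except with negligible probability.

For (H), let $\xi^\circ$ be an independent copy of $\xi$. Then
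\begin{equation}\label{eq:double}
\E\big|\E^*e^{i\bb u'\bb V^*}\big|^2=\E\exp\big[i\bb u'\{\bb V^*(\xi)-\bb V^*(\xi^\circ)\}\big].
\end{equation}
Given $(\xi,\xi^\circ)$, the difference on the right is a vector of local forms, with $a_t=\xi_t-\xi^\circ_t$ in its first coordinate. By Lemma~\ref{lem:mult}, the event that $a_t\equiv\{p(1-p)\}^{-1/2}$ on $I_k$ has probability at least $c$. After truncation of the multipliers these events are independent. By Hoeffding's inequality, a fixed positive fraction of them occur, except with negligible probability.

Lemma~\ref{lem:cf} now shows that \eqref{eq:double} is negligible uniformly on $\mathcal C_\eta$. This set has polynomial volume, so $\int_{\mathcal C_\eta}|\E^*e^{i\bb u'\bb V^*}|\,d\bb u$ has negligible expectation. Markov's inequality completes the proof, since countably many values of $\eta$ suffice.
\end{proof}

\subsection{An Edgeworth expansion}

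\begin{lem}\label{lem:edge}
Let $\bb V$ have properties (L) and (H). Let $\bl$ and $\bGa$ be nonrandom, with $\ell_1\to1$, $|\bl_-|\prec\nu^{1/2}$ and $|\bGa|\prec\zeta$. Put $L=\bl'\bb V$ and $\bb a=\Cov(\bb V,L)$, and suppose that $\Var L-1\prec\zeta$ and $\cum_3L\prec\zeta$. If $W=L+\bb V'\bGa\bb V+\Op(\rho)$, then uniformly in $x$,
\begin{align*}
\Pro(W\le x)=\Phi(x)-\phi(x)\Big\{&\E\bb V'\bGa\bb V+\frac{\Var L-1}2\,x+\Big(\frac{\cum_3L}6+\bb a'\bGa\bb a\Big)(x^2-1)\\
&+\frac{\cum_4L}{24}(x^3-3x)\Big\}+\Op(\rho).
\end{align*}
The same expansion holds for $\Pro(W<x)$.
\end{lem}

\begin{proof}
The approximating function has a bounded derivative. We may therefore drop the remainder in $W$, and the claim for $\Pro(W<x)$ follows from the first. The Fourier--Stieltjes transform of this function is
\[
g(t)=e^{-t^2/2}\Big\{1+it\E\bb V'\bGa\bb V+(it)^2\frac{\Var L-1}2+(it)^3\Big(\frac{\cum_3L}6+\bb a'\bGa\bb a\Big)+(it)^4\frac{\cum_4L}{24}\Big\}.
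\]
Fix a small $\eta>0$. By Esseen's smoothing inequality, it suffices to bound the integral of $|\E e^{itW}-g(t)|/|t|$ over $|t|\le T^{-4\eta}/\rho$ by $O(T^{C\eta}\rho)$, with $C$ independent of $\eta$. Let $\varphi$ be the characteristic function of $\bb V$.

\emph{Step 1: $|t|\le T^{3\eta}$.} Replace $\bb V$ by the sum $\bb V^\circ$ in \eqref{eq:cumbound}. This changes $\E e^{itW}-g(t)$ by $|t|$ times a negligible amount. By \eqref{eq:cumbound}, the cumulant series of $\psi=\log\varphi$ converges for $|\bb u|\le cT^{-\eta}\nu^{-1/2}$ and can be differentiated term by term. Thus
\begin{gather*}
\psi(t\bl)=-\tfrac12t^2\Var L+\tfrac16(it)^3\cum_3L+\tfrac1{24}t^4\cum_4L+O(|t|T^{C\eta}\nu^{3/2}),\\
\nabla\psi(t\bl)=-t\bb a+O(T^{C\eta}\nu^{1/2}),\qquad \nabla^2\psi(t\bl)=-\Var\bb V+O(T^{C\eta}\nu^{1/2}).
\end{gather*}
It follows that
\[
\E(\bb V\bb V'e^{itL})=-\nabla^2\varphi(t\bl)=e^{-t^2/2}\{\Var\bb V+(it)^2\bb a\bb a'\}+O(T^{C\eta}\nu^{1/2}).
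\]
Also $\E e^{itW}=\varphi(t\bl)+it\E(\bb V'\bGa\bb V e^{itL})+O(t^2T^\eta\zeta^2)$. Since $\nu^{1/2}\zeta=\rho$ and $\zeta^2\le2\rho$, we obtain $\E e^{itW}=g(t)+O(|t|T^{C\eta}\rho)$.

\emph{Step 2: $T^{3\eta}\le|t|\le T^{-4\eta}/\rho$.} Here $g(t)$ is negligible. Let $\chi$ be smooth, compactly supported and equal to one near zero, and put $h_t(\bb v)=\chi(T^{-\eta/2}\bb v)e^{it\bb v'\bGa\bb v}$. Let $d$ be the dimension of $\bb V$. Since $|\bb V|\prec1$, $\E e^{itW}$ differs negligibly from
\[
\E\{e^{itL}h_t(\bb V)\}=(2\pi)^{-d}\int_{\mathbb R^d}\hat h_t(\bb u)\,\varphi(t\bl+\bb u)\,d\bb u .
\]
The derivatives of $h_t$ of order $n$ are $O(A^n)$, where $A=1+T^\eta|t|\zeta$. Hence $|\hat h_t(\bb u)|\le C_nT^{d\eta}\min\{1,(A/|\bb u|)^n\}$, and the region $|\bb u|>T^\eta A$ contributes negligibly. On the remaining region,
\[
|\bb u|+|t\bl_-|\le T^\eta+CT^{2\eta}|t|\nu^{1/2}=o\{T^{-\eta}\min(|t|,T^{1/2})\},
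\]
because $\eta$ is small and $|t|\nu^{1/2}\le T^{-4\eta}/\zeta\le T^{1/2-4\eta}$. So $t\bl+\bb u\in\mathcal C_\eta$, and (H) shows that this region also contributes negligibly, uniformly in $t$.
\end{proof}

\subsection{Evaluation of the coefficients}

For an admissible $f$ with $j\le4$ arguments, put
\[
\Pi_f(U^1,\dots,U^j)=T^{-j/2}\sum_{\bb t}f(\bb t/b)\,U^1_{t_1}\cdots U^j_{t_j},
\]
and write $\Pi_f(U)$ when all the sequences equal $U$. Thus $\hat\Omega(k)=\Pi_k(\hat Y)$. For coordinates of $\tilde{\bb X}$, $\Pi_f$ is $\nu^{(j-1)/2}$ times a local form, so Lemma~\ref{lem:forms} gives
\begin{equation}\label{eq:crude}
\Pi_f\prec\nu^{j/2-1},\qquad \Pi_f-\E\Pi_f\prec\nu^{(j-1)/2}.
\end{equation}
Let $Q_k=\Pi_k(Y)-\E\Pi_k(Y)$. A superscript $\sharp$ denotes a nonrandom quantity that differs from the marked one by $O(b^{-1})$. It may change between occurrences, but it never depends on the level of the test.

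\begin{lem}\label{lem:eval}
Let $k,k'\in\{w,K,wK\}$ and let $f$ be admissible. The following equalities hold up to $\Op(\rho)$.
\begin{itemize}
\item[(a)] $\Var\bb S=\bSi$, $\cum_3S=T^{-1/2}\kappa$, $\cum_4S=0$, $\Cov(S,Q_k)=T^{-1/2}\kappa^\sharp$, and
\[
\Cov(Q_k,Q_{k'})=2\nu\!\int\! kk',\qquad \cum(S,S,Q_k)=2\nu\!\int\! k .
\]
\item[(b)] $\hat\Omega(k)=\Pi_k(\check Y)=\omega(k)+Q_k-\nu S^2\int k+2T^{-1/2}\bb S'\bb M\bb c^\sharp$.
\item[(c)] If $j=3$, then $\Pi_f(\check Y)=T^{-1/2}\{f(\bb0)\kappa\}^\sharp+\nu R_f$. Here $R_f$ is a sum of two centered local forms, and $\Cov(R_f,S)\prec b^{-1}+\nu$.
\item[(d)] If $j=4$, then $\Pi_f(\check Y)=\nu\int\{f(0,0,x,x)+f(0,x,0,x)+f(0,x,x,0)\}\,dx$.
\end{itemize}
\end{lem}

\begin{proof}
Expand the moments into cumulants and use \eqref{eq:cumsum}. A sum over a single fourth cumulant is $O(T)$. A sum over a single third cumulant of $Y$ with Lipschitz weight $f(\bb t/b)$ is $T\{f(\bb0)\kappa+O(b^{-1})\}$. For two pairs,
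\begin{equation}\label{eq:pair}
\sum_{\bb t}f(\bb t/b)\gamma(t_1-t_2)\gamma(t_3-t_4)=Tb\Big\{\int f(0,0,x,x)\,dx+\Op(b^{-1}+\nu)\Big\}.
\end{equation}
Indeed, we may restrict to $\diam(\bb t)\le m$. Moving $t_2$ to $t_1$ and $t_4$ to $t_3$ inside $f$ costs $O(Tm/b)$. The dates within $O(m)$ of the ends of the sample cost $O(m^2)$, and the Riemann sum costs $O(Tm/b)$. The same calculation applies to the other pairings. It also applies when $f$ does not involve one member of a pair, and when a pair is replaced by a single free index. This proves (a).

For the other parts, write
\begin{equation}\label{eq:check}
\check Y=Y-\nu^{1/2}S\,\iota+T^{-1/2}\bb S'\bb M\bb X,\qquad |\bb S|\prec1,
\end{equation}
and expand $\Pi_f(\check Y)$ by multilinearity.

(d) By \eqref{eq:crude}, $\Pi_f(\check Y)=\E\Pi_f(Y)+\Op(\nu^{3/2})$. Now apply \eqref{eq:pair}.

(c) By \eqref{eq:crude}, every term is $\Op(\rho)$ except $\Pi_f(Y)$ and the three terms with one $\iota$ and two factors $Y$. By \eqref{eq:crude} and \eqref{eq:pair}, $\Pi_f(\iota,Y,Y)=\nu^{1/2}\{\int f(x,0,0)\,dx+\Op(b^{-1}+\nu^{1/2})\}$. Hence
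\[
\Pi_f(\check Y)=\Pi_f(Y)-\nu J_fS+\Op(\rho),\qquad J_f=\int\{f(x,0,0)+f(0,x,0)+f(0,0,x)\}\,dx .
\]
We have $\E\Pi_f(Y)=T^{-1/2}\{f(\bb0)\kappa\}^\sharp$, and the three pairings give $\Cov\{\Pi_f(Y),S\}=\nu\{J_f+\Op(b^{-1}+\nu)\}$. So $R_f=\nu^{-1}\{\Pi_f(Y)-\E\Pi_f(Y)\}-J_fS$ has the stated properties.

(b) Let $(a_t)$ be bounded and independent of the data. By \eqref{eq:mom} and \eqref{eq:check}, $\max_t|\sum_sk_{ts}a_s\check Y_s|\prec b^{1/2}$. Assumption~\ref{a:exp} and $b^{1/2}/T\le\rho$ then give
\begin{equation}\label{eq:replace}
\Pi_k(a\hat Y)-\Pi_k(a\check Y)\prec\rho .
\end{equation}
Next put $k_t=b^{-1}\sum_{s=1}^Tk_{ts}$. The difference $k_t-\int k$ is bounded, and it is $O(T^\delta/b)$ for $m<t\le T-m$. Applying Lemma~\ref{lem:forms} separately to the interior and the boundary dates gives
\begin{equation}\label{eq:rows}
T^{-1/2}\sum_t\Big(k_t-\int k\Big)a_tY_t\prec b^{-1}+\nu^{1/2},\qquad T^{-1}\sum_t\Big|k_t-\int k\Big|\prec b^{-1}+\nu .
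\end{equation}
By \eqref{eq:crude} and \eqref{eq:check}, up to $\Op(\rho)$,
\[
\Pi_k(\check Y)=\Pi_k(Y)-2\nu S\,T^{-1/2}\sum_tk_tY_t+\nu S^2\,T^{-1}\sum_tk_t+2T^{-1/2}\bb S'\bb M\,\Pi_k(\bb X,Y).
\]
Use \eqref{eq:replace} and \eqref{eq:rows} with $a_t=1$, together with $\E\Pi_k(Y)=\omega(k)+O(T^{-1})$ and $\Pi_k(\bb X,Y)=\bb c^\sharp+\Op(\nu^{1/2})$.
\end{proof}

Put $v=\Pi_K(\check Y)$ and $u=\Pi_{wK}(\check Y)$. By part (b), they equal $\omega(K)$ and $\omega(wK)$ up to $\Op(\nu^{1/2})$, and $\omega(k)=1+O(b^{-1})$. Define
\begin{equation}\label{eq:adef}
\hat a_1=\Pi_{f_1}(\check Y)/(uv^{1/2}),\qquad \hat a_2=\Pi_{f_2}(\check Y)/v^{3/2}.
\end{equation}
Since $f_1(\bb0)=f_2(\bb0)=\mu$, part (c) gives
\begin{equation}\label{eq:a}
\hat a_i=T^{-1/2}(\mu\kappa)^\sharp+\nu R_{f_i}+\Op(\rho)\prec\zeta,\qquad i=1,2 .
\end{equation}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:stud}]
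\emph{Step 1: reduction to $\bb V^*$.} Put
\[
s=(Tv)^{-1/2}\sum_t\xi_t\check Y_t,\qquad Q=\Pi_w(\xi\check Y)/u-1 .
\]
Both are centered under $\Pro^*$, and $\Var^*s=1$. By \eqref{eq:check}, $s$ and $\nu^{-1/2}Q$ are linear functions of $\bb V^*$ with coefficients that depend only on the data. Those of $\nu^{-1/2}Q$ are $\Op(1)$. For $s$, the first coefficient is $1+\Op(b^{-1}+\nu^{1/2})$ and the others are $\Op(\nu^{1/2})$. In particular, Lemma~\ref{lem:boot} gives $s\prec1$ and $Q\prec\nu^{1/2}$.

Condition on the data, truncate the multipliers, and apply Hoeffding's inequality to the odd and the even blocks of length $6m$. This gives
\[
T^{-1/2}\sum_t\xi_t(\hat Y_t-\check Y_t)\prec b^{1/2}/T,\qquad\text{so}\qquad S^*=v^{1/2}s+\Op(\rho).
\]
With $w_t=b^{-1}\sum_sw_{ts}$, expanding the definition of $\Omega^*$ gives
\[
\Omega^*=\Pi_w(\xi\hat Y)-2\nu S^*\,T^{-1/2}\sum_tw_t\xi_t\hat Y_t+\nu S^{*2}\,T^{-1}\sum_tw_t .
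\]
Apply \eqref{eq:replace} and \eqref{eq:rows} with $a_t=\xi_t$, and use $\max_t|\hat Y_t-Y_t|\prec T^{-1/2}$. We obtain $\Omega^*=u(1+Q-\nu s^2\int w)+\Op(\rho)$. Also $\hat r^2=v/u+\Op(\rho)$. Expanding the square root shows that, for bounded $x$ and except with negligible probability, $z^*\le\hat rx$ is equivalent to $W\le x$, where
\[
W=L+\frac x8Q^2+\frac x2\,\nu s^2\!\int\! w+\Op(\rho),\qquad L=s-\frac x2Q .
\]

\emph{Step 2: conditional cumulants.} By definition, $\Cov^*(s,Q)=\hat a_1$ and $\cum_3^*s=\hat a_2$. The quantities $\Var^*Q$, $\cum^*(s,s,Q)$ and $\cum_4^*s$ equal $\Pi_{f_3}(\check Y)/u^2$, $\Pi_{f_4}(\check Y)/(uv)$ and $\Pi_{f_5}(\check Y)/v^2$. By Lemma~\ref{lem:eval}(d) and \eqref{eq:G}, they are $\nu d_1,\nu d_2,\nu d_3$ up to $\Op(\rho)$, where
\[
d_1=\int(\mu^2K+2w^2G),\qquad d_2=\int(\mu^2K+2wG),\qquad d_3=3\int(\mu^2K-2K^2).
\]
By (L), all other joint cumulants of $(s,Q)$ of orders three and four are $\Op(\nu^{3/2})$. Thus, up to $\Op(\rho)$,
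\[
\Var^*L-1=-x\hat a_1+\tfrac14x^2\nu d_1,\qquad \cum_3^*L=\hat a_2-\tfrac32x\nu d_2,\qquad \cum_4^*L=\nu d_3 .
\]
To the same accuracy, the quadratic part of $W$ has mean $x\nu(\frac18d_1+\frac12\int w)$. Since $\Cov^*(Q,L)\prec\zeta$ and $\Cov^*(s,L)=1+\Op(\zeta)$, the term $\bb a'\bGa\bb a$ of Lemma~\ref{lem:edge} is $\frac12x\nu\int w+\Op(\rho)$.

\emph{Step 3: expansion.} By Lemma~\ref{lem:boot}, Lemma~\ref{lem:edge} applies for typical samples, along any bounded sequence $x=x_T$. It gives the stated expansion, uniformly on compact sets, with
\[
D(x)=\frac{x^3+x}8d_1-\frac{x^3-x}4d_2+\frac{x^3-3x}{24}d_3+\frac{x^3}2\int w .
\]
The three terms in $\int\mu^2K$ cancel, which leaves the formula in the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
By Step~1 above, $S^*/\hat\Omega(K)^{1/2}=s+\Op(\rho)$. Lemma~\ref{lem:edge} with $L=s$ and $\bGa=\bb0$ gives \eqref{eq:sumexp}. Applied to $\bb V=\bb S$, the same lemma gives $\sup_x|\Pro(N_T\le x)-\Phi(x)|\prec\zeta$. The distance in \eqref{eq:kol} is therefore
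\[
\sup_x|\Phi\{x\hat\Omega(K)^{-1/2}\}-\Phi(x)|+\Op(\zeta)=(8\pi e)^{-1/2}|\hat\Omega(K)-1|\{1+o_p(1)\}+\Op(\zeta).
\]
By Lemma~\ref{lem:eval}(b) and \eqref{eq:cusp}, $\hat\Omega(K)-1=Q_K-c_p\lambda_1/b+o(b^{-1})+\Op(\zeta)$. The variance of $\nu^{-1/2}Q_K$ tends to $2\int K^2$, and its higher cumulants tend to zero by (L). It is therefore asymptotically normal. Finally, $\Op(\zeta)=o_p(\nu^{1/2})$.
\end{proof}

The next lemma treats all the critical values considered in the paper at once.

\begin{lem}\label{lem:outer}
Let $k_1,k_2,k_3\in\{w,K,wK\}$, let $\pi_1,\pi_2$ be even polynomials, and let $\tilde D$ be an odd polynomial. Let $z=z_T$ be bounded, and suppose that
\[
\hat c=\Big\{\frac{\hat\Omega(k_1)\hat\Omega(k_2)}{\hat\Omega(k_3)}\Big\}^{1/2}\{z+\pi_1(z)\hat a_1+\pi_2(z)\hat a_2+\nu\tilde D(z)\}+\Op(\rho).
\]
Put $\tilde k=k_1+k_2-k_3$ and $\tilde\Lambda=\omega(k_1)\omega(k_2)/\omega(k_3)$. Then both $\Pro(N_T\le\hat c)$ and $\Pro(N_T<\hat c)$ equal
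\[
\Phi(z\tilde\Lambda^{1/2})+\phi(z)\{T^{-1/2}\tilde e_T(z)-\nu\tilde\Psi(z)\}+\Op(\rho),
\]
where $\tilde e_T=e_0+\mu\kappa(\pi_1+\pi_2)+O(b^{-1})$ is even and
\[
\tilde\Psi(z)=\frac{z^3-z}4\int\tilde k^2+\frac z2\int(\tilde k+k_1^2+k_2^2-k_3^2)-\tilde D(z).
\]
\end{lem}

\begin{proof}
Put $y=z\tilde\Lambda^{1/2}$, $Q_i=Q_{k_i}/\omega(k_i)$, $\tilde Q=Q_1+Q_2-Q_3$ and
\[
P=-\tfrac18\tilde Q^2+\tfrac14(Q_1^2+Q_2^2-Q_3^2)+\tfrac12\nu S^2\!\int\!\tilde k .
\]
By Lemma~\ref{lem:eval}(b) and a Taylor expansion, the first factor of $\hat c$ is
\[
\tilde\Lambda^{1/2}\{1+\tfrac12\tilde Q+T^{-1/2}\bb S'\bb M\bb c^\sharp-P\}+\Op(\rho).
\]
By \eqref{eq:a} and Assumption~\ref{a:exp}, $N_T-\hat c=L+\bb V'\bGa\bb V-x+\Op(\rho)$, where
\begin{align*}
L&=S-\tfrac12y\tilde Q-yT^{-1/2}\bb S'\bb M\bb c^\sharp-\nu\{\pi_1(z)R_{f_1}+\pi_2(z)R_{f_2}\},\\
\bb V'\bGa\bb V&=T^{-1/2}\bb S'\bb H\bb S+yP,\\
x&=y+T^{-1/2}\{\pi_1(z)(\mu\kappa)^\sharp+\pi_2(z)(\mu\kappa)^\sharp\}+\nu\tilde D(z).
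\end{align*}
The vector $\bb V$ consists of $\bb S$, the $\nu^{-1/2}Q_i$, and the centered cubic forms in $R_{f_1}$ and $R_{f_2}$. It has properties (L) and (H).

By Lemma~\ref{lem:eval}(c), $\nu\Cov(R_{f_i},S)\prec\rho$. Together with Lemma~\ref{lem:eval}(a) and the cumulant bounds from (L), this gives, up to $\Op(\rho)$,
\begin{align*}
\Var L-1&=-yT^{-1/2}(\kappa+2\bb c'\bb M\bb c)^\sharp+\tfrac12y^2\nu\!\int\!\tilde k^2,\\
\cum_3L&=T^{-1/2}\kappa-3y\nu\!\int\!\tilde k,\qquad\qquad \cum_4L=0,\\
\E\bb V'\bGa\bb V&=T^{-1/2}\tr(\bb H\bSi)+y\nu\!\int\!\{-\tfrac14\tilde k^2+\tfrac12(k_1^2+k_2^2-k_3^2)+\tfrac12\tilde k\},\\
\bb a'\bGa\bb a&=T^{-1/2}\bb c'\bb H\bb c+\tfrac12y\nu\!\int\!\tilde k .
\end{align*}
The last line uses $\Cov(Q_i,L)\prec\zeta$ and $\Cov(\bb S,L)=\bb c+\Op(\nu^{1/2})$.

Insert these values in Lemma~\ref{lem:edge} and expand around $y$, using $x-y=O(\zeta)$. In the terms of order $\nu$ we may replace $y$ by $z$ at a cost $O(\nu/b)$, and they sum to $-\nu\phi(z)\tilde\Psi(z)$. The terms of order $T^{-1/2}$ sum to $T^{-1/2}\phi(y)$ times
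\[
\pi_1(z)(\mu\kappa)^\sharp+\pi_2(z)(\mu\kappa)^\sharp-\tr(\bb H\bSi)+\tfrac12y^2(\kappa+2\bb c'\bb M\bb c)^\sharp-(y^2-1)(\tfrac16\kappa+\bb c'\bb H\bb c).
\]
Define $\tilde e_T(z)$ as this expression multiplied by $\phi(y)/\phi(z)$. It is exactly even in $z$, and it has the stated form because $\tilde\Lambda=1+O(b^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to consider an arbitrary bounded sequence $z=z_T$. The bootstrap distribution function is monotone, and the correction term in Theorem~\ref{thm:stud} and its derivative are $\Op(\zeta)$. Since $\zeta^2\le2\rho$, inversion gives
\[
c^*(\beta)=\hat r\{z-\tfrac12z^2\hat a_1+\tfrac16(z^2-1)\hat a_2+\nu D(z)\}+\Op(\rho).
\]
Apply Lemma~\ref{lem:outer} to $\hat c=\hat\Omega(w)^{1/2}c^*(\beta)$, with $(k_1,k_2,k_3)=(w,K,wK)$ and $\tilde D=D$. Then $\tilde k=\bar k$, $\tilde\Lambda=\Lambda$ and $\pi_1+\pi_2=-(2z^2+1)/6$.

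To identify $\tilde\Psi$, put $g=K(1-w)$, so that $\bar k=w+g$. Substituting \eqref{eq:G} gives
\[
4D(z)=z^3\!\int\!\{w^2-g^2-\mu^2Kw(2-w)\}+z\!\int\!\{w^2+2w+K^2(1-w)(3+w)+\mu^2Kw(2+w)\}.
\]
Hence
\[
4\tilde\Psi(z)=z^3\!\int\!\{2g\bar k+\mu^2Kw(2-w)\}+z\!\int\!\{2g(1-\bar k)-\mu^2Kw(2+w)\}=4\Psi(z).
\]
Finally, $\omega$ is linear and $\omega(1)=1$, so
\[
\omega(w)\omega(K)-\omega(wK)=\omega(1-w)\,\omega(1-K)-\omega\{(1-w)(1-K)\}.
\]
By dominated convergence, $b^{q+1}$ times the right side tends to $c_pc_w(\lambda_q\lambda_1-\lambda_{q+1})$. Dividing by $\omega(wK)\to1$ proves \eqref{eq:Lambda}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:two} and~\ref{cor:one}]
Apply Lemma~\ref{lem:outer} at $z$ and at $-z$. The even terms cancel, so the probability that $N_T$ falls outside the two critical values is
\begin{equation}\label{eq:two}
2\{1-\Phi(z\tilde\Lambda^{1/2})\}+2\nu\phi(z)\tilde\Psi(z)+\Op(\rho).
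\end{equation}
The first term equals $\alpha-z\phi(z)(\tilde\Lambda-1)+O\{(\tilde\Lambda-1)^2\}$. The choices in the preceding proof give (i) for the equal-tail test. By Theorem~\ref{thm:stud}, the $(1-\alpha)$-quantile of $|z^*|$ is $\hat r\{z+\nu D(z)\}+\Op(\rho)$. The symmetric test thus corresponds to $\pi_1=\pi_2=0$, which leaves \eqref{eq:two} unchanged.

Part (ii) follows because \eqref{eq:two} holds along sequences of levels, and the adjustment changes $z$ by $O(\nu)$. For fixed studentization in (iii), inverting \eqref{eq:sumexp} gives $k_1=k_2=k_3=K$ and $\tilde D=D_0$. Normal critical values correspond to $k_1=k_2=k_3=w$ and $\tilde D=\pi_1=\pi_2=0$.

Corollary~\ref{cor:one} follows from Theorem~\ref{thm:main}, since $2T^{-1/2}b^{-1}\le b^{-3}+b/T$ and $q\le2$.
\end{proof}

\subsection{Proof of the primitive conditions}

\begin{proof}[Proof of Proposition~\ref{prop:gmm}]
Let $\bb X_t$ consist of $Y_t$ and the centered vector in (i). By \eqref{eq:cumsum}, its sample mean satisfies $|\bar{\bb X}|\prec T^{-1/2}$. Also $\max_t|\bb X_t|\prec1$. Call a quantity \emph{linear} if it equals a fixed linear function of $\bar{\bb X}$ plus $\Op(T^{-1})$.

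Put $\bb d=\hat\bth-\bth_0$, $\hat{\bb D}=\bar{\bb D}(\hat\bth)$ and $\bb D^\circ=\int_0^1\bar{\bb D}(\bth_0+s\bb d)\,ds$. By (i) and (iii), both matrices lie in any fixed neighborhood of $\bb D_0$, except with negligible probability. The first-order condition then gives
\begin{equation}\label{eq:foc}
\bb d=-(\hat{\bb D}'\bb W\bb D^\circ)^{-1}\hat{\bb D}'\bb W\bar{\bb g}(\bth_0),
\end{equation}
so $|\bb d|\prec T^{-1/2}$. Hence $\hat{\bb D}-\bb D_0$ and $\bb D^\circ-\bb D_0$ are $\Op(T^{-1/2})$, and \eqref{eq:foc} shows that $\bb d$ is linear. By Taylor's theorem, these two differences are then linear as well. So is the difference between $\bb B(\hat\bth)$ and its limit. Substituting once more in \eqref{eq:foc} gives the expansion of $N_T$ in \eqref{eq:W}. Uniformly in $t$,
\[
\bb g_t(\hat\bth)-\bar{\bb g}(\hat\bth)=\bb g_t(\bth_0)-\bar{\bb g}(\bth_0)+\{\partial\bb g_t(\bth_0)/\partial\bth'-\bb D_0\}\bb d+\Op(T^{-1}).
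\]
Multiplying by $\bb A\bb B(\hat\bth)$ or by $\bb a'$ gives the expansion of $\hat Y_t$ in \eqref{eq:W} and \eqref{eq:score}.

For \eqref{eq:LM}, apply the same argument on the affine space $\bb A\bth=a_0$. It shows that $\bb d=\tilde\bth-\bth_0$ is linear, and it gives the expansion of $\hat Y_t$. Since $\bb A\bb B(\tilde\bth)\bar{\bb D}(\tilde\bth)\bb d=-\bb A\bb d=0$,
\[
N_T=\sqrt T\bb A\bb B(\tilde\bth)\big[\bar{\bb g}(\bth_0)+\{\bb D^\circ-\bar{\bb D}(\tilde\bth)\}\bb d\big].
\]
The last term in the brackets is a product of two linear quantities, so $N_T$ has the required form.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Davidson and Flachaire(2008)]{DF} Davidson, R. and Flachaire, E. (2008). The wild bootstrap, tamed at last. \emph{Journal of Econometrics} 146, 162--169.
\bibitem[Djogbenou et~al.(2019)]{DMN} Djogbenou, A., MacKinnon, J.~G. and Nielsen, M.~\O. (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \emph{Journal of Econometrics} 212, 393--412.
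\bibitem[Erd\H{o}s et~al.(2013)]{EKY} Erd\H{o}s, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Annales Henri Poincar\'e} 14, 1837--1926.
\bibitem[F\'eray et~al.(2016)]{FMN} F\'eray, V., M\'eliot, P.-L. and Nikeghbali, A. (2016). \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer.
\bibitem[Gao et~al.(2023)]{GPY} Gao, J., Peng, B. and Yan, Y. (2023). Higher-order expansions and inference for panel data models. arXiv:2205.00577.
\bibitem[Gon\c{c}alves and Vogelsang(2011)]{GV} Gon\c{c}alves, S. and Vogelsang, T.~J. (2011). Block bootstrap HAC robust tests: the sophistication of the naive bootstrap. \emph{Econometric Theory} 27, 745--791.
\bibitem[G\"otze and Hipp(1983)]{GH} G\"otze, F. and Hipp, C. (1983). Asymptotic expansions for sums of weakly dependent random vectors. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 64, 211--239.
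\bibitem[G\"otze and K\"unsch(1996)]{GK} G\"otze, F. and K\"unsch, H.~R. (1996). Second-order correctness of the blockwise bootstrap for stationary observations. \emph{Annals of Statistics} 24, 1914--1933.
\bibitem[Hounyo(2023)]{Hounyo} Hounyo, U. (2023). A wild bootstrap for dependent data. \emph{Econometric Theory} 39.
\bibitem[Inoue and Shintani(2006)]{IS} Inoue, A. and Shintani, M. (2006). Bootstrapping GMM estimators for time series. \emph{Journal of Econometrics} 133, 531--555.
\bibitem[Jirak(2016)]{Jirak} Jirak, M. (2016). Berry--Esseen theorems under weak dependence. \emph{Annals of Probability} 44, 2024--2063.
\bibitem[Jirak and Wu(2026)]{JW} Jirak, M. and Wu, W.~B. (2026). Uniform and nonuniform Berry--Esseen bounds for Studentized sums and U-statistics under weak dependence. arXiv:2612.09246.
\bibitem[Klartag and Sodin(2012)]{KS} Klartag, B. and Sodin, S. (2012). Variations on the Berry--Esseen theorem. \emph{Theory of Probability and Its Applications} 56, 403--419.
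\bibitem[Lahiri(2010)]{Lahiri} Lahiri, S.~N. (2010). Edgeworth expansions for studentized statistics under weak dependence. \emph{Annals of Statistics} 38, 388--434.
\bibitem[La~Vecchia et~al.(2022)]{LMS} La Vecchia, D., Moor, A. and Scaillet, O. (2022). A higher-order correct fast moving-average bootstrap for dependent data. arXiv:2001.04867.
\bibitem[Liu(1988)]{Liu} Liu, R.~Y. (1988). Bootstrap procedures under some non-i.i.d. models. \emph{Annals of Statistics} 16, 1696--1708.
\bibitem[Mammen(1993)]{Mammen} Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. \emph{Annals of Statistics} 21, 255--285.
\bibitem[Nishi and Yamagata(2026)]{NY} Nishi, M. and Yamagata, T. (2026). Two-point dependent wild bootstrap for weakly dependent estimating equations. arXiv:2609.32369.
\bibitem[Shao(2010)]{Shao} Shao, X. (2010). The dependent wild bootstrap. \emph{Journal of the American Statistical Association} 105, 218--235.
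\bibitem[Sun et~al.(2008)]{SPJ} Sun, Y., Phillips, P.~C.~B. and Jin, S. (2008). Optimal bandwidth selection in heteroskedasticity--autocorrelation robust testing. \emph{Econometrica} 76, 175--194.
\bibitem[Tukey(1977)]{Tukey} Tukey, J.~W. (1977). \emph{Exploratory Data Analysis}. Addison-Wesley.
\bibitem[Velasco and Robinson(2001)]{VR} Velasco, C. and Robinson, P.~M. (2001). Edgeworth expansions for spectral density estimates and studentized sample mean. \emph{Econometric Theory} 17, 497--539.
\bibitem[Wu(1986)]{Wu} Wu, C.~F.~J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. \emph{Annals of Statistics} 14, 1261--1295.
\bibitem[Zhang and Shao(2013)]{ZS} Zhang, X. and Shao, X. (2013). Fixed-smoothing asymptotics for time series. \emph{Annals of Statistics} 41, 1329--1349.
\end{thebibliography}

\end{document}
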